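# Negative feedback alone can give a nonmonotonic mean dose response, with an application to a T-cell activation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Sontag proved that a stable steady state can depend nonmonotonically on a dose only if the network has an incoherent feedforward loop (IFFL), or has both positive and negative feedback. We ask how much of this survives when the attractor may be a periodic orbit and the response is the time average of the output. The Jacobian has constant signs and negative diagonal, and stability is local. We show that a nonmonotonic mean response requires either an IFFL or a negative feedback loop, between input and output, that lies in or downstream of a strongly connected component with at least three nodes and a negative loop. For graphs with no positive feedback loop, and for graphs with no two-node negative loop, this condition is also sufficient, and its second alternative lets the mean response approximate any continuous function. A three-node example shows that the condition is not sufficient for all graphs. Finally, we construct mass-action models of T-cell activation with a nonmonotonic mean response, no IFFL, and no positive feedback.

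## I. Introduction and background

The response of a cell often rises and then falls as a stimulus increases. One would like to know which signed interaction graphs can produce such a *biphasic* curve. In a study of T-cell activation, Lever et al. [1] argued that an incoherent feedforward loop (IFFL) is required, and that negative feedback cannot replace it. Sontag [2] gave a counterexample that combines a positive feedback loop (PFBL) with a negative one (NFBL). Yu and Sontag [3] then proved that, in the absence of an IFFL, both kinds of feedback are needed. They have since extended this to systems in which the dose may enter any equation, nonlinearly [4].

These theorems concern steady states. But NFBLs also generate oscillations, and an assay that accumulates a product, or pools unsynchronized cells, then reports a time average. It is known in ecology that an average over a cycle can respond to a parameter differently from the steady state [5], [6]. The only graph condition we know of for such responses comes from monotone systems [7]: there must be an IFFL, or a NFBL between input and output.

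We keep the sign assumptions of [3], let the dose enter as in [4], and allow branches of stable periodic orbits as well as stable steady states. Call a loop *relevant* if it is reachable from the input and can reach the output. Call a strongly connected component *large* if it has at least three nodes and contains a NFBL. The following condition takes the place of "PFBL and NFBL":

> **(N)** Some relevant NFBL lies in a large component or is reachable from one.

Our results compare with the earlier ones as follows.

| Response | | Graph condition | Valid for |
|---|---|---|---|
| Stable biphasic, steady state | ⟹ | IFFL, or PFBL and NFBL | every graph [3], [4] |
| Stable biphasic, mean | ⟹ | IFFL or (N) | every graph (Theorem III.2) |
| Stable biphasic, mean | ⟸ | IFFL or (N) | graphs with no PFBL, or with no NFBL of length two (Theorem III.5) |

Thus the PFBL in [3] is needed only because the attractor is a steady state. In the last row, (N) in fact allows the mean response to approximate any continuous function. This happens even for a three-node graph all of whose Jacobians are Hurwitz (Example III.6). The restriction in the last row cannot simply be dropped (Example III.7). In Section IV we obtain any shape, approximately and up to scale and offset, in the mass-action T-cell model of [3], with no IFFL and no PFBL.

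The mechanism is that the amplitude of an oscillation acts as an additional variable, whose interactions are not bound by the signs of the graph. Our main tool is classical averaging [8]. The first step of Theorem III.2 follows the known argument that stable oscillation needs a NFBL [9]–[11].

### A. Notations

- $U$ is a compact interval of doses.
- $\langle h\rangle$ is the average of a $2\pi$-periodic function $h$, and $\bar x$ is the time average of a solution $x(t)$.
- $\operatorname{sat}_M$ is a smooth function with slope in $[0,1]$, equal to the identity on $[-M,M]$ and bounded in modulus by $M+1$. We write $[s]=\operatorname{sat}_2(s)$.
- $\eta(s)=s+[s]^2/8$. Note that $\eta'\ge 1/4$.

## II. Perturbations of a negative feedback loop

A steady state is ***stable*** if its Jacobian is Hurwitz. A periodic orbit is ***stable*** if $1$ is a simple Floquet multiplier and all other multipliers lie in the open unit disc. A ***stable branch*** is a $C^1$ family, indexed by $u\in U$, of stable steady states or of stable periodic orbits. By the Implicit Function Theorem (IFT), a stable branch persists under $C^1$-small perturbations of the vector field, and its time averages change by uniformly small amounts.

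We use the following standard form of the averaging theorem; see [8, Ch. V].

**Lemma II.1.** *Consider a smooth system, $2\pi$-periodic in $\theta$,*
$$\frac{d\rho}{d\theta}=\varepsilon R(\theta,\rho,z,u,\varepsilon),\qquad \frac{dz}{d\theta}=Z(\theta,\rho,z,u,\varepsilon).$$
*Suppose that for $\varepsilon=0$ the second equation has a smooth family of $2\pi$-periodic solutions $z^0(\theta,\rho,u)$ with multipliers in the open unit disc. Let $F(\rho,u)=\langle R(\theta,\rho,z^0,u,0)\rangle$, and let $\rho^*(u)$, $u\in U$, be a smooth family of zeros of $F$ at which $F_\rho$ is Hurwitz. Then for small $\varepsilon>0$ there is a smooth family of $2\pi$-periodic solutions, within $O(\varepsilon)$ of $(\rho^*,z^0)$, with multipliers in the open unit disc.*

*Proof.* The period map has the form $(\rho,z)\mapsto(\rho+\varepsilon\mathcal R,\mathcal Z)$. We solve $\mathcal R=0$, $\mathcal Z-z=0$. At $\varepsilon=0$ the block $\mathcal Z_z-I$ is invertible, and its Schur complement in the Jacobian of these equations is $2\pi F_\rho$. So the IFT applies. Each multiplier is either close to an eigenvalue of $\mathcal Z_z$ or equal to $1+2\pi\varepsilon\nu+o(\varepsilon)$, where $\nu$ is an eigenvalue of $F_\rho$. ∎

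Now take a NFBL of length $m\ge2$. After changing the signs of some variables, its edges $(i,i+1)$ are positive and its edge $(m,1)$ is negative. Put
$$\Pi x=(-x_m,x_1,\dots,x_{m-1}),\qquad c=\cos(\pi/m),\qquad A=\Pi-cI .$$
This is the loop at the threshold of the secant condition [12]. The diagonal of $A$ is negative if $m\ge3$ and zero if $m=2$.

The matrix $\Pi$ is orthogonal and $\Pi^m=-I$. Hence $A$ is normal, has the simple eigenvalues $\pm i\omega$ with $\omega=\sin(\pi/m)$, and has all other eigenvalues in the open left half-plane. The periodic solutions of $\dot x=Ax$ are
$$x_i=r\cos\theta_i,\qquad \theta_i=\theta-(i-1)\pi/m,\qquad \dot\theta=\omega. \tag{1}$$
Moreover,
$$-A^{-1}=\frac{1}{1+c^m}\sum_{l=0}^{m-1}c^{\,m-1-l}\,\Pi^l . \tag{2}$$

**Lemma II.2.** *Consider the smooth system*
$$\dot x=Ax+\varepsilon g(x,w,u),\qquad \dot w=Lw+h(x,u),$$
*with $L$ Hurwitz. By the unperturbed solution we mean (1), together with the periodic response of $w$ to it. Along this solution let*
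$$F(r,u)=\sum_{i=1}^m\langle g_i\cos\theta_i\rangle .$$
*Let $r(u)>0$ be smooth, with $F=0$ and $F_r<0$ at $(r(u),u)$. Then for small $\varepsilon>0$ there is a stable branch of periodic orbits within $O(\varepsilon)$ of the unperturbed solutions of amplitude $r(u)$. On this branch,*
$$\bar x=-\varepsilon A^{-1}\big(\langle g\rangle+O(\varepsilon)\big). \tag{3}$$

*Proof.* Use $(r,\theta)$ as coordinates for the orthogonal projection of $x$ onto the plane (1). Since $A$ is normal and $\sum_i\cos^2\theta_i=m/2$,
$$\dot r=\frac{2\varepsilon}{m}\sum_i g_i\cos\theta_i,\qquad \dot\theta=\omega+O(\varepsilon).$$
Take $\theta$ as time and apply Lemma II.1, with $z$ consisting of $w$ and the component of $x$ orthogonal to the plane. Averaging the equation for $x$ over a period gives (3). ∎

**Remark II.3** (Reading the amplitude). Suppose $r(u)<2$. Let $b$ be a node of the loop and $b^+$ its successor, and add $B[x_b]^2$ to $g_{b^+}$. This term has a bounded derivative, so for small $\varepsilon$ the sign of the edge $(b,b^+)$ is unchanged. It contains only the harmonics $0$ and $2$, so $F$ is unchanged too.

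By (2), the $(b,b^+)$ entry of $-A^{-1}$ is $\pm1/(1+c^m)$. Then (3) gives
$$\bar x_b=\varepsilon\left(\pm\frac{B\,r(u)^2}{2(1+c^m)}+e(u)+O(\varepsilon)\right),$$
where $e$ is bounded and independent of $B$. Taking $B$ large and then $\varepsilon$ small makes $\bar x_b$ proportional to $r(u)^2$, up to an arbitrarily small relative error.

## III. Mean response of an input-output system

We consider
$$\dot x=f(x,u),\qquad x\in\mathbf X,\quad u\in U, \tag{4}$$
with output $x_j$. Here $\mathbf X\subseteq\mathbb R^n$ is a product of open intervals and $f$ is $C^1$. We assume that $\partial f_i/\partial x_i<0$, and that every other partial derivative is everywhere positive, everywhere negative, or identically zero.

The ***J-graph*** $G$ has nodes $u,1,\dots,n$. It has an edge $(k,i)$, $k\neq i$, with the sign of $\partial f_i/\partial x_k$ whenever this derivative is nonzero; here $x_u$ means $u$. The sign of a path or cycle is the product of the signs of its edges. An ***I/O path*** is a simple path from $u$ to $j$, and an ***IFFL*** is a pair of I/O paths of opposite signs. PFBLs and NFBLs are the positive and negative cycles. A ***component*** is a strongly connected component. A node is ***relevant*** if it is reachable from $u$ and can reach $j$.

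**Definition III.1.** The ***mean response*** along a stable branch is the function $\bar x_j(u)$. The system has a ***stable biphasic mean response*** if $\bar x_j$ is not monotonic along some stable branch.

### A. A necessary condition

**Theorem III.2.** *If (4) has a stable biphasic mean response, then $G$ has an IFFL or satisfies (N).*

*Proof.* Suppose that neither holds. Fix a dose $u_0$, and let $\gamma$ be the solution on the branch at $u_0$, with period $T$ (arbitrary if $\gamma$ is constant). The Jacobian is block triangular along the components. So the multipliers of $\gamma$ are the eigenvalues of the monodromy matrices $M_S$ of the diagonal blocks.

We use the standard fact that, in a component with no NFBL, sign changes of the variables make all edges positive. The transition matrices of such a block are then nonnegative.

*Step 1: where the oscillation starts.* Suppose $\gamma$ is not constant. Call a component $S$ a *pacemaker* if $\gamma$ is nonconstant on $S$ but constant on all other nodes that can reach $S$. Every nonconstant node is reachable from a pacemaker. On a pacemaker, $\gamma_S$ solves an autonomous system, so $\dot\gamma_S(0)$ is an eigenvector of $M_S$ with eigenvalue $1$. Hence there is exactly one pacemaker $S_0$, and all other blocks have their multipliers in the open unit disc.

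We claim that $S_0$ is large. It is not a two-node NFBL, since a planar system with negative divergence on a rectangle has no periodic orbit. Suppose it has no NFBL. Then we may take $M_{S_0}$ nonnegative, and its spectral radius $1$ is a simple eigenvalue. By the Perron–Frobenius theorem, $\dot\gamma_{S_0}(0)$ or its negative is a nonnegative vector. This persists for all $t\geq 0$, which contradicts periodicity.

Since (N) fails, no relevant component is large. So $S_0$ is not relevant, and every relevant NFBL is a two-node component. Also, $\gamma$ is constant on such a loop and on all nodes that can reach it, because the loop is not reachable from $S_0$. These conclusions about loops also hold when $\gamma$ is constant.

*Step 2: the sensitivity.* Discard the nodes that cannot reach $j$. The remaining nodes that are not relevant form a closed subsystem that does not involve $u$. Its orbit is attracting, so it is the same for all $u$ near $u_0$, up to a time shift.

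The relevant nodes therefore obey a $T$-periodic system whose multipliers along $\gamma$ lie in the open unit disc. By the IFT, $\gamma$ continues to an attracting $T$-periodic solution of this system, which must be the one followed by the branch. Its derivative $\xi$ with respect to $u$ is the unique $T$-periodic solution of
$$\dot\xi=\mathbf J(t)\xi+\partial_uf,$$
where $\mathbf J(t)$ is the Jacobian on the relevant nodes. We have $\bar x_j'(u_0)=\bar\xi_j$.

*Step 3: signs.* Solve for $\xi$ one component at a time. Suppose a relevant component $S$ receives a nonnegative periodic forcing $\phi$ at its node $a$. We claim that the response at a node $b\in S$ has, weakly, the sign of any simple path from $a$ to $b$ in $S$, where the trivial path is positive.

If $S$ has no NFBL, this follows from the formula $\int_{-\infty}^t\Phi(t,s)\,e_a\phi(s)\,ds$ for the response, since the transition matrix $\Phi$ is nonnegative after sign changes. If $S$ is a two-node NFBL, Step 1 shows that its block $(a_{kl})$ and the forcings it receives are constant. The response is then given by
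$$-(a_{kl})^{-1}=\frac1{a_{11}a_{22}-a_{12}a_{21}}\begin{pmatrix}-a_{22}&a_{12}\\ a_{21}&-a_{11}\end{pmatrix},$$
which has the claimed signs.

Thus $\xi_j$ is a finite sum, with one term for each sequence of edges that leads from $u$ to $j$ through distinct components. Each term has, weakly, the sign of an I/O path. All I/O paths have the same sign, which does not depend on $u_0$. So $\bar x_j$ is monotonic. ∎

### B. Sufficient conditions

In our constructions it is enough to satisfy the sign conditions weakly, allowing zero derivatives and giving unused nodes the equation $\dot x_i=-x_i$. Indeed, adding a small positive multiple of
$$-x_i+\sum_{(k,i)\in G}\operatorname{sgn}(k,i)\,x_k$$
to each $f_i$ makes the J-graph exactly $G$, and the branch persists.

The following fact is well known. We include a proof because the two paths may intersect.

**Lemma III.3.** *If $G$ has an IFFL, then some system with J-graph $G$ has a biphasic stable branch of steady states.*

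*Proof.* Let $P,P'$ be I/O paths of opposite signs. Let $0<\mu<1/2$ and $\delta>0$, and take
$$\dot x_i=-x_i+\sum_{(k,i)\in P}\operatorname{sgn}(k,i)\frac\delta2\tanh\frac{x_k}\delta+\mu\sum_{(k,i)\in P'}\operatorname{sgn}(k,i)\,x_k .$$
By diagonal dominance there is a unique steady state $x^*(u)$, and it is stable. We have $x^*(0)=0$. The slope of $x_j^*$ at $0$ is independent of $\delta$ and tends to $\operatorname{sgn}(P)2^{-|P|}$ as $\mu\to0$. Fix $\mu$ so that this slope has the sign of $P$. As $\delta\to0$, $x_j^*(1)\to\operatorname{sgn}(P')\mu^{|P'|}$. So $x_j^*$ is not monotonic on $[0,1]$ for small $\delta$. ∎

A ***chain*** is a pair of NFBLs of length two with exactly one node in common.

**Proposition III.4.** *Suppose that one of the following holds.*

- *(a) $G$ has a relevant NFBL of length at least three.*
- *(b) An I/O path meets a chain.*
- *(c) Some relevant component is a NFBL of length two. It is reachable from a subgraph $H$ that is a chain or a NFBL of length at least three, and $H$ is not reachable from $u$.*

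*Then for every continuous $\psi:U\to\mathbb R$ and every $\tau>0$, there is a smooth system on $\mathbb R^n$ with J-graph $G$ and a stable branch of periodic orbits such that $|\bar x_j-\psi|<\tau$ on $U$.*

*Proof.* An increasing affine change of $x_j$ preserves the J-graph. So we may assume that $\psi$ is smooth, with values in $[5/2,7/2]$. It then suffices to make $\bar x_j$ a nonzero multiple of $\psi$, up to an arbitrarily small relative error. The sign of the multiple will not depend on $\psi$; if it is negative, we use $6-\psi$ in place of $\psi$.

In each case we drive a NFBL $C$, numbered as in Section II, so that $r(u)^2$ equals or approximates $\psi(u)$. In particular $r<2$, so the saturations are inactive near the orbits. Positive functions of the dose are extended to positive bounded functions on $\mathbb R$ with bounded derivative. Terms of $g$ that are not mentioned are zero.

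By a *cascade* along a path we mean the equations $\dot x_i=-x_i+\operatorname{sgn}(k,i)x_k$ for its edges $(k,i)$. A cascade transmits constants and time averages up to sign. It keeps nonzero Fourier coefficients nonzero, and its multipliers lie in the open unit disc.

**Case (a).** Let $C$ be the loop, and let $Q$ be a shortest path from $u$ to $C$. Number $C$ so that the last edge of $Q$ is $(k,1)$. If $j\notin C$, let $Q'$ be a shortest path from $C$ to $j$, starting at $b\in C$. The paths $Q$ and $Q'$ may intersect.

Let $W$ be the set of nodes of these paths other than $u$ and the nodes of $C$. On $W$ take linear equations
$$\dot x_i=-x_i+\sum_la_{il}x_l,\qquad \sum_l|a_{il}|<1,$$
using the edges of $Q\cup Q'$ inside $W$ with their signs. Add the forcing $\pm\delta u$ at the first node of $Q$ in $W$, and the forcing $\pm\eta(x_b)$ at the first node of $Q'$ in $W$, with the signs of the corresponding edges. Omit a forcing if there is no such node.

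Let $\kappa_1$ be the steady state gain from the first forcing to $x_k$, and $\kappa_2$ the gain from the second forcing to $x_j$. Each is a rational function of the weights $a_{il}$, and is nonzero when only the edges of its own path are kept. So we can choose the weights to make both nonzero.

On the unperturbed solution, $\eta(x_b)$ is a quadratic polynomial in $(r\cos\theta,r\sin\theta)$, and so is the response to it. These two coordinates are linear functions of $(x_1,x_m)$. Hence
$$x_k=\delta\kappa_1u+p(x_1,x_m)$$
on the unperturbed solution, for some polynomial $p$. Put
$$v=\frac{x_k-p([x_1],[x_m])}{\delta\kappa_1},$$
or $v=u$ if $k=u$. Then $v=u$ on the unperturbed solution. Define
$$g_1=Kv+\tfrac34\psi(v)[x_1]-[x_1]^3 .$$

If $|K|>3\sup|\psi'|$, then $g_1$ is strictly monotonic in $x_k$, and we choose the sign of $K$ to match the edge $(k,1)$. The derivatives of $g_1$ in $x_1$ and $x_m$ are bounded. For small $\varepsilon$ they are dominated by the entries $-c<0$ and $-1$ of $A$. So the sign conditions hold on all of $\mathbb R^n$.

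We find $F=\frac38r(\psi(u)-r^2)$, so Lemma II.2 applies with $r(u)^2=\psi(u)$. If $j\in C$, we finish by Remark II.3. Otherwise, since $\langle\eta(x_b)\rangle=r^2/16$,
$$\bar x_j=\kappa_2\psi(u)/16+O(\delta)+O(\varepsilon),$$
and we choose first $\delta$ and then $\varepsilon$ small.

**Case (b).** Let $a$ and $b$ be the first and last nodes of the chain on the I/O path. Put cascades on the part of the path before $a$ and on the part after $b$. Let $v$ be the variable preceding $a$, multiplied by the sign for which $v=u$ at steady state.

Number the chain $1,2,3$, with middle node $2$ and with $a\neq3$. After sign changes, $(1,2)$ and $(2,3)$ are positive, while $(2,1)$ and $(3,2)$ are negative. Let $C=\{1,2\}$, so that the unperturbed solution is $(x_1,x_2)=r(\cos\theta,\sin\theta)$. With $d=10^{-3}$, put
$$\dot x_3=-dx_3+\eta(x_2).$$
The periodic response is
$$x_3=r\,\frac{d\sin\theta-\cos\theta}{1+d^2}+\frac{r^2}{16}\left(\frac1d-\frac{d\cos2\theta+2\sin2\theta}{4+d^2}\right).$$

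Let $M$ exceed $|x_3|$ for all $r\le2$. Add to $g_2$ the term
$$-(4+[x_1])\operatorname{sat}_M(x_3),$$
which is nonincreasing in $x_3$. Its contribution to $F$ is
$$-\big\langle(4+r\cos\theta)\,x_3\sin\theta\big\rangle=-\frac{2dr}{1+d^2}+\frac{r^3}{32(4+d^2)} . \tag{5}$$
The cubic term is positive, so this inhibitory edge can amplify the oscillation. Next add to $g_a$ the terms
$$Kv-D(v)[x_a]-\frac{[x_a]^5}{40(4+d^2)},$$
with $D>0$ to be chosen. Since $\langle\cos^6\theta\rangle=5/16$,
$$F=r\left(q(r^2)-\frac{2d}{1+d^2}-\frac{D(u)}2\right),\qquad q(s)=\frac{s(4-s)}{128(4+d^2)} .$$

On $[5/2,7/2]$ we have $q'<0$ and $q>0.003>2d$. Hence
$$D(u)=2q(\psi(u))-\frac{4d}{1+d^2}$$
is positive. With this choice, $F=0$ and $F_r<0$ at $r^2=\psi(u)$.

Take $|K|>3\sup|D'|$, with the sign required by the edge entering $a$. Each $g_i$ is nonincreasing in $x_i$, and the derivative of $g_2$ in $x_1$ is bounded. So the sign conditions hold for small $\varepsilon$, and Lemma II.2 applies. If $b\in C$, we finish by Remark II.3. If $b=3$, then $\bar x_3=\psi(u)/(16d)+O(\varepsilon)$.

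**Case (c).** Apply the construction of (a) or (b) to $H$ alone, with $v$ constant. This gives a stable periodic orbit on $H$. All its coordinates have a nonzero first Fourier coefficient, because those of the unperturbed solution do. Rescale the vector field on $H$ so that the period is $2\pi$.

Let $C=\{1,2\}$ be the two-node component. Choose an I/O path through $C$, and define $a$, $b$, $v$ and the two cascades as in (b). Add $Kv-D(v)[x_a]$ to $g_a$, with $K$ as in (b).

Take a shortest path from $H$ to the union of $C$ and the incoming cascade. It avoids the outgoing cascade, because $C$ is a component. Put a cascade on its interior nodes, and treat its last edge as follows.

- If the edge enters $C$, add the variable at its tail, with the sign of the edge, to the corresponding $g_i$.
- If it enters the incoming cascade, give it a weight of modulus $1/|K|$. Then $v=u+O(1/|K|)$ on the periodic solution, and $Kv-Ku$ does not depend on $|K|$.

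In both situations $C$ receives a $2\pi$-periodic forcing with a nonzero first Fourier coefficient.

The variable $\zeta=(x_1+ix_2)e^{-it}$ satisfies $\dot\zeta=\varepsilon e^{-it}(g_1+ig_2)$. For $|\zeta|<2$ the averaged field is real-affine in $\zeta$, and equals
$$\phi-\tfrac12D(u)\,\zeta+O(1/|K|),$$
where $\phi\neq0$ comes from the forcing. Choose $D=2|\phi|/\sqrt\psi$ and $|K|$ large. The averaged field then has a Hurwitz zero with $|\zeta|^2=\psi(u)+O(1/|K|)$.

Lemma II.1, with $\theta=t$, gives a $2\pi$-periodic solution on $C$ with multipliers in the open unit disc. The full system is block triangular, so its orbit is stable. Formula (3) and Remark II.3 apply unchanged, since the term $B[x_b]^2$ averages to zero against $e^{-it}$. This finishes the proof. ∎

**Theorem III.5.** *Let $G$ have no PFBL, or no NFBL of length two. Some system (4) with J-graph $G$ has a stable biphasic mean response if and only if $G$ has an IFFL or satisfies (N). If (N) holds, every continuous function on $U$ is a uniform limit of mean responses along stable branches of systems with J-graph $G$.*

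*Proof.* By Theorem III.2 and Lemma III.3, it suffices to show that (N) implies one of the cases of Proposition III.4. If $G$ has no NFBL of length two, (N) gives case (a).

Suppose $G$ has no PFBL, and let $S$ be a component with at least three nodes. Either $S$ contains a NFBL of length at least three, or every edge of $S$ lies on a NFBL of length two. In the second situation every node of $S$ belongs to a chain.

If some such $S$ is relevant, an I/O path passes through it, and we are in case (a) or (b). Otherwise the NFBL in (N) is a two-node component. The large component upstream of it can reach $j$ but is not relevant, so it is not reachable from $u$. This is case (c). ∎

If $u$ acts only on a node that has no other incoming edge, our constructions have the additive form $\dot x=f(x)+e_1g(u)$ used in [3]. They therefore also give examples in that setting.

**Example III.6.** Let $G$ consist of a chain on the nodes $1,2,3$ and the edge $(u,1)$, with any node as output. Every matrix with this sign pattern is Hurwitz [13], so no steady state can lose stability. Nevertheless, case (b) gives stable periodic orbits whose mean response approximates any prescribed function.

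Pointwise Hurwitz Jacobians are known not to imply global stability in dimension three [14]. Here global stability fails even though the sign pattern alone forces the Hurwitz property. For stability results on such patterns under additional hypotheses, see [15].

**Example III.7.** The hypothesis on $G$ in Theorem III.5 cannot be omitted. Consider
$$\dot x=f(x,y,z,u),\qquad \dot y=g(x,y),\qquad \dot z=h(y,z),$$
with output $y$, negative diagonal, $f_y<0$, and $f_u,f_z,g_x,h_y>0$. The three nodes form a large relevant component, so (N) holds. At a stable steady state with Jacobian $\mathbf J$,
$$\frac{dy}{du}=-\frac{f_ug_xh_z}{\det(-\mathbf J)}>0 .$$

We show that there are no periodic orbits. On a periodic solution, each value of $y$ is attained with $\dot y\ge0$ and with $\dot y\le0$. So $g(x_0(y),y)=0$ defines a $C^1$ function $x_0$ on the range of $y$. Likewise $h(y_0(z),z)=0$ defines $y_0$ on the range of $z$, with values in the range of $y$. Put $p(y,z)=f(x_0(y),y,z,u)$ and
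$$V=\int_{x_0(y)}^xg(s,y)\,ds-\int_{y_0(z)}^yp(s,z)\,ds-\int^zp(y_0(s),s)\,y_0'(s)\,ds .$$
Then
$$\dot V=g\,(f-p)+g\int_{x_0(y)}^xg_y(s,y)\,ds-h\int_{y_0(z)}^yp_z(s,z)\,ds .$$
Since $g$ has the sign of $x-x_0(y)$ and $h$ has the sign of $y-y_0(z)$, all three terms are nonpositive. The first is negative unless $g=0$, and the last is negative unless $h=0$. So the solution is constant, and this graph admits no stable biphasic mean response.

## IV. Application to immune T-cell activation

The model in [3, Section V] feeds a kinetic proofreading module into an ***activation-inhibition network***
$$\dot x_i=\Big(k^i_{\rm on}+\sum_{l\text{ activates }i}k^{il}x_l\Big)(T_i-x_i)-\Big(k^i_{\rm off}+\sum_{l\text{ inhibits }i}k^{il}x_l\Big)x_i , \tag{6}$$
in which all constants are positive. A receptor complex at level $u$ activates or inhibits the first species. As in [3], we take the proofreading module at its steady state. There $u$ is a strictly increasing function of the total antigen, so we may regard $u$ as the dose.

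Theorem V.1 of [3] assumes convergence to a steady state, and shows that a biphasic response then requires an IFFL or both kinds of feedback. This conclusion fails for mean responses.

**Theorem IV.1.** *Let $U\subset(0,\infty)$, let $\psi:U\to\mathbb R$ be continuous, and let $\tau>0$. There is an activation-inhibition network with no PFBL and exactly one I/O path, together with a stable branch of periodic orbits and constants $a,b>0$, such that*
$$\left|\frac{\bar x_j(u)-a}{b}-\psi(u)\right|<\tau\qquad\text{for all }u\in U .$$

*Proof.* We let the complex inhibit the first species. For activation, let it activate an extra species that acts as this inhibitor; this only reparametrizes the dose.

*Step 1: a Goodwin oscillator* [16]. Fix $\kappa>0$ with $\kappa u\le1$ on $U$. Consider
$$\dot x_1=\alpha(x_3)-(\tfrac12+\varepsilon\kappa u)x_1,\qquad \dot x_2=x_1-\tfrac12x_2,\qquad \dot x_3=x_2-\tfrac12x_3, \tag{7}$$
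with output $x_3$. Write $\xi=x-(5,10,20)$, and put
$$\alpha=\tfrac52-\xi_3+\varepsilon\big(-3\xi_3+\tfrac43\xi_3^3+B\beta(\xi_3)\big),$$
where $\beta$ is an even polynomial. For small $\varepsilon$, $\alpha$ is positive and strictly decreasing on $[18,22]$.

In the variable $\xi$, system (7) has the form in Lemma II.2 with $m=3$. On the unperturbed solution, $\xi_1=r\cos\theta$ and $\xi_3=-r\cos(\theta+\pi/3)$. Hence
$$F=\frac r4\,(3-2\kappa u-r^2).$$
So there is a stable branch with $r(u)^2=3-2\kappa u\in[1,3)$. By (2) and (3),
$$\bar x_3=20+\tfrac89\varepsilon\Big(B\big\langle\beta(r(u)\cos\theta)\big\rangle-5\kappa u+O(\varepsilon)\Big).$$

Since $\langle\cos^{2l}\theta\rangle\neq0$, the average $\langle\beta(r\cos\theta)\rangle$ can be any polynomial in $r^2$, and therefore any polynomial in $u$. Choose it close to $\psi$, then take $B$ large and $\varepsilon$ small. The desired estimate now holds for (7), with $a=20$ and $b=8\varepsilon B/9$. It is a strict inequality, so it survives the small perturbations below.

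*Step 2: Hill functions.* We claim that $\alpha$ is a $C^1$ limit, on $[18,22]$, of sums
$$a_0+\sum_l\frac{a_l}{1+(x_3/h_l)^p},\qquad a_0,a_l,h_l>0,\quad p\in\mathbb N,\ p\ge2 .$$
Write $\alpha$ as a function $\tilde\alpha$ of $t=\log x_3$. Extend it to a smooth nonincreasing function that is constant near $\pm\infty$, with limit $a_0>0$ at $+\infty$. The function
$$a_0+\int\frac{-\tilde\alpha'(s)}{1+e^{p(t-s)}}\,ds$$
is the convolution of $\tilde\alpha$ with an approximate identity, so it tends to $\tilde\alpha$ in $C^1$ as $p\to\infty$. Replacing the integral by a Riemann sum proves the claim.

*Step 3: fast species.* Reciprocals and products can be computed by mass-action steady states, as in [17]. With $s_1=x_3$, add the species
$$\dot v=\lambda(1-x_3v),\qquad \dot s_i=\lambda(s_{i-1}-vs_i)\quad(2\le i\le p),$$
$$\dot w_l=\lambda\big(1-(1+s_p/h_l^p)\,w_l\big).$$
Replace $\alpha(x_3)$ in (7) by $a_0+\sum_la_lw_l$.

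For fixed $x_3$, the new subsystem has the steady state $v=1/x_3$, $s_i=x_3^i$, $w_l=1/(1+(x_3/h_l)^p)$. Its Jacobian is triangular with negative diagonal. By Fenichel's theorem [18], for large $\lambda$ there is an exponentially attracting invariant manifold on which the flow is $C^1$-close, jointly in $x$ and $u$, to that of the reduced system. So the stable branch persists.

*Step 4: the form (6).* Multiply the production terms of each species $y$ by $1-y/T$, with $T$ large. Give the missing basal rate constants small positive values. These changes are $C^1$-small near the branch, and the result has the form (6).

Every cycle runs along $x_1\to x_2\to x_3$ and returns to $x_1$ through $s_p$ and some $w_l$. A path from $x_3$ to $s_p$ has either no inhibitions or two. The edge from $s_p$ to $w_l$ is negative, and the other edges of the cycle are positive. Hence every cycle is negative. The only I/O path is $u\dashv x_1\to x_2\to x_3$. ∎

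## V. Discussion

The theorem of Yu and Sontag cannot be extended from steady states to time averages. Without positive feedback, Theorem III.5 says exactly what remains of it. An IFFL-free network has monotonic mean responses for all kinetics if and only if no relevant NFBL lies in, or downstream of, a component with three or more nodes. So a bell-shaped averaged readout does not imply an IFFL or a PFBL unless oscillation has been ruled out.

Our constructions have limitations. Stability is local. When the output lies on the oscillating loop, as in Theorem IV.1, the variation of its mean is small compared with the amplitude of the oscillation. The mass-action networks grow with the accuracy required. We have also not treated a purely additive dose that acts directly on a node of the loop.

The classification remains open for graphs that contain both a PFBL and a two-node NFBL. Example III.7 shows that it would have to identify further graphs that satisfy (N) but cannot oscillate.
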